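\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{example}{\textbf{Example}}

\begin{document}

\title{A Short Proof of the Timely Throughput Formula for Location-Fixed Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic binary sequences let the nodes of a mobile ad hoc network (MANET) share a channel without knowing its topology. For frame-synchronized traffic with hard deadline $T$ and independent channel losses, Deng, Liu, Zhang and Wong determined the exact timely throughput of a location-fixed sequence of period $L$. Such a sequence has one collision-free slot per period, whose position may move only between consecutive blocks of $T$ periods. Their proof separates $L\ge T$ from $L<T$, and in the second case follows the offset of every frame by modular arithmetic. In this paper, we prove the full theorem by one division with remainder. The numbers of collision-free slots in the frames take at most two adjacent values, so their total determines how often each value occurs. The resulting formula is the value at $T/L$ of a concave piecewise linear function. This also shortens the proofs of monotonicity in $L$ and of two comparisons between time division multiple access (TDMA) and the Galois field (GF) sequence scheme.
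\end{abstract}

\section{Introduction}
A scheduling scheme is called \emph{topology-transparent} when it can be run without learning which nodes interfere with one another. Such schemes suit mobile ad hoc networks (MANETs), where this information quickly becomes stale. Two standard deterministic examples are time division multiple access (TDMA) and the Galois field (GF) sequence scheme of Chlamtac and Farag\'o \cite{chlamtac}. When packets have hard deadlines, a scheme is judged by its \emph{timely throughput}, the long-run fraction of packets that arrive in time \cite{hou}.

Deng, Liu, Zhang and Wong \cite{deng} brought these two subjects together. Their main theorem \cite[Theorem 1]{deng} gives the exact timely throughput, under deadline $T$, of a sequence of period $L$ that satisfies their \emph{location-fixed condition}. All their throughput formulas and lower bounds for sequence schemes are derived from it. The only earlier proof known to us is the original one \cite[Appendix A]{deng}, which treats $L\ge T$ and $L<T$ separately. For $L<T$, it attaches an offset to each frame and decides which offsets yield an extra collision-free slot. It then divides out $\gcd(T,L)$, uses coprimality to list the offsets that occur, and counts those of each kind. This is done for one position of the collision-free slot, and the other positions are left to the reader.

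Our observation is that the offsets never need to be found. Write $T=uL+\alpha$ with $0\le\alpha<L$. Every frame has $u$ or $u+1$ collision-free slots, and a super period of $L$ frames has $uL+\alpha$ of them. Hence exactly $\alpha$ of its frames have $u+1$, which is all that the formula requires.

The ingredients of this argument are classical. That windows of equal length have counts differing by at most one is the defining property of balanced words; see the survey \cite{sidorov}. The count of the larger parts in a nearly equal partition appears in \cite[Sec.~3.4]{gkp}. Deng \emph{et al.} themselves solve the same counting equation at the end of \cite[Appendix E]{deng}, for an auxiliary vector obtained from a GF sequence, although they still obtain the TDMA counts there from the offset analysis. The use of a piecewise linear extension to show that evenly spread sequences are extremal is due to Hajek \cite{hajek}, who averages over sliding windows rather than disjoint frames. A recent use of the discrete Jensen inequality in scheduling is \cite[Lemma 1]{etcibasi}. We claim no novelty for these ideas, and our proofs invoke none of the cited results.

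In the model of \cite{deng}, this paper contributes the following:
\begin{itemize}
\item We prove \cite[Theorem 1]{deng} under its original hypotheses, by a single count valid for all $L$, $T$ and all positions of the collision-free slot (Theorem~\ref{thm:main});
\item We express the formula as a concave function of $T/L$, from which \cite[Lemma 1]{deng} is immediate (Lemma~\ref{lem:mono});
\item We show that with $N\ge2$ pairs and network density $D=N-1$, TDMA is at least as good as the GF sequence scheme for every pair (Proposition~\ref{prop:dense}). This was proved in \cite[Proposition 3]{deng} for the system average when $N$ is a prime power;
\item We reprove the opposite comparison for $D=1$, $N\ge10$ and a topology that is constant in each super period, without using Bertrand's postulate (Theorem~\ref{thm:sparse}).
\end{itemize}

Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:sequence} presents the main theorem, Sec.~\ref{sec:comparison} applies it to the two comparisons, and Sec.~\ref{sec:conclusion} concludes. The complete proof of the main theorem is Appendix~\ref{app:main}.

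\section{System Model}\label{sec:model}

\textbf{Network Topology.} We use the model and terminology of \cite{deng}. There are $N$ transmitter-receiver pairs sharing slots $1,2,\ldots$, with no feedback. In each slot, at most $D$ transmitters other than transmitter $i$ are within range of receiver $i$. These are its \emph{interferers}, and $D\ge1$ is the \emph{network density}. The interferers may vary with time; we fix an arbitrary such evolution.

A slot is \emph{collision-free} for transmitter $i$ if that transmitter sends and all interferers of receiver $i$ are silent. A transmission in such a slot succeeds with probability $p_i\in(0,1]$, and any other transmission fails. As in \cite[Appendix A]{deng}, outcomes in different slots are independent.

\textbf{Delay-Constrained Traffic Pattern.} For a positive integer $T$, \emph{frame} $j$ comprises slots $(j-1)T+1,\ldots,jT$. Each transmitter has one packet per frame, and that packet can be delivered only during its own frame. A packet whose frame has $n$ collision-free slots is therefore delivered with probability
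\begin{equation}\label{eq:g}
g_i(n)\triangleq 1-(1-p_i)^n,
\end{equation}
where $0^0=1$. If $n_j$ is the number of collision-free slots of transmitter $i$ in frame $j$, the \emph{timely throughput} of pair $i$ is
\begin{equation}\label{eq:R}
R_i\triangleq\lim_{K\to\infty}\frac1K\sum_{j=1}^{K}g_i(n_j).
\end{equation}
For an arbitrary evolution of the topology this limit need not exist, so we write $\underline R_i$ and $\overline R_i$ for the lower and upper limits. The \emph{average system timely throughput} is $\frac1N\sum_{i=1}^N R_i$.

\section{Deterministic Sequence Schemes}\label{sec:sequence}
A sequence scheme gives each transmitter a binary sequence of period $L$, whose ones mark the slots in which it sends. \emph{Super period} $k$ comprises slots $(k-1)TL+1,\ldots,kTL$. It can be viewed either as $T$ periods or as $L$ frames.

Transmitter $i$ satisfies the \emph{location-fixed condition} if, for every $k\ge1$, there is $t_k\in\{1,\ldots,L\}$ such that its collision-free slots in super period $k$ are exactly
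\begin{equation}\label{eq:fixed}
(k-1)TL+t_k+mL,\qquad m=0,1,\ldots,T-1.
\end{equation}
These are the slots of that super period congruent to $t_k$ modulo $L$. The position $t_k$ may depend on $k$ in any way.

\begin{theorem}[{\cite[Theorem 1]{deng}}]\label{thm:main}
Suppose that transmitter $i$ has a sequence of period $L$ and satisfies the location-fixed condition. Write $T=uL+\alpha$ with integers $u\ge0$ and $0\le\alpha<L$, and let $\beta=L-\alpha$. Then the limit \eqref{eq:R} exists, and
\begin{equation}\label{eq:main}
R_i=\frac{\alpha\, g_i(u+1)+\beta\, g_i(u)}{L}.
\end{equation}
Explicitly, this reads as follows.
\begin{itemize}
\item Case 1: For $L\ge T$, we have $R_i=Tp_i/L$.
\item Case 2: For $L<T$, we have
\[
R_i=\frac{\alpha\big[1-(1-p_i)^{\lceil \frac TL\rceil}\big]+\beta\big[1-(1-p_i)^{\lfloor \frac TL\rfloor}\big]}{L}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The count is given in Appendix~\ref{app:main}.
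\end{IEEEproof}

\begin{example}
Take $L=4$ and $T=6$, so that $u=1$ and $\alpha=2$. The four frames of a super period have $(2,1,2,1)$ collision-free slots when $t_k=1$, and $(1,2,1,2)$ when $t_k=3$. The position decides which frames get a second slot, but the total of six forces exactly two to do so. Thus $R_i=(3p_i-p_i^2)/2$.
\end{example}

From now on, we extend $g_i$ to $[0,\infty)$ by linear interpolation between consecutive integers. Since $T/L=u+\alpha/L$, formula \eqref{eq:main} becomes
\begin{equation}\label{eq:interp}
R_i=g_i(T/L).
\end{equation}
The dependence on the period can now be read from the slopes of $g_i$.

\begin{lemma}\label{lem:mono}
The function $g_i$ is continuous, non-decreasing and concave. If $p_i<1$, then $g_i(T/L)$ is strictly decreasing in $L$. If $p_i=1$, then $g_i(T/L)=\min\{1,T/L\}$.
\end{lemma}
\begin{IEEEproof}
The slope of $g_i$ on $[n,n+1]$ is $p_i(1-p_i)^n$, which is nonnegative and non-increasing in $n$. For $p_i<1$ all slopes are positive. For $p_i=1$ they are $1,0,0,\ldots$, and $g_i(0)=0$.
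\end{IEEEproof}

Lemma~\ref{lem:mono} contains \cite[Lemma 1]{deng} and replaces the case analysis of floors and ceilings in \cite[Appendix B]{deng}. It also yields bounds for sequences that may have several collision-free slots in a period.

\begin{proposition}\label{prop:bounds}
Let the sequence of transmitter $i$ have period $L$ and $w$ ones per period.
\begin{itemize}
\item[(a)] For every evolution of the topology, $\overline R_i\le g_i(wT/L)$.
\item[(b)] If the collision-free slots in each super period include a set of the form \eqref{eq:fixed}, then $\underline R_i\ge g_i(T/L)$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Both bounds are derived in Appendix~\ref{app:bounds}.
\end{IEEEproof}

\subsection{TDMA}
Under TDMA, transmitter $i$ sends in the slots congruent to $i$ modulo $N$. No other transmitter uses these slots, so the location-fixed condition holds with $L=N$ and $t_k=i$. Whatever the topology, \eqref{eq:interp} gives
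\begin{equation}\label{eq:tdma}
R_i^{\textsf{TDMA}}=g_i(T/N).
\end{equation}

\subsection{The GF Sequence Scheme}
Let $q=q(D,N)$ be the least prime power for which some integer $r\ge0$ satisfies
\begin{equation}\label{eq:q}
q-rD\ge1,\qquad q^{r+1}\ge N.
\end{equation}
The scheme of \cite{chlamtac} assigns to the transmitters distinct polynomials $f_1,\ldots,f_N$ over $GF(q)$ of degree at most $r$. The $L=q^2$ slots of a period are labeled lexicographically by the pairs $(x,y)\in GF(q)^2$, and transmitter $i$ sends when $y=f_i(x)$. Each sequence has $w=q$ ones per period, so Proposition~\ref{prop:bounds}(a) gives
\begin{equation}\label{eq:gf-upper}
\overline R_i^{\textsf{GF}}\le g_i(T/q).
\end{equation}

Now suppose that the topology is constant in each super period. Two of the polynomials agree at no more than $r$ points, so at least $q-rD\ge1$ positions of transmitter $i$ are collision-free throughout that super period. Under this assumption, Proposition~\ref{prop:bounds}(b) gives
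\begin{equation}\label{eq:gf-lower}
\underline R_i^{\textsf{GF}}\ge g_i(T/q^2).
\end{equation}

\section{Theoretical Comparison}\label{sec:comparison}
The same non-decreasing function appears in \eqref{eq:tdma}, \eqref{eq:gf-upper} and \eqref{eq:gf-lower}. The two comparisons below therefore reduce to comparing $N$ with $q$ and with $q^2$. They hold for each pair, and hence for the system average, for every $T$ and all $p_1,\ldots,p_N\in(0,1]$.

\subsection{Comparison between the Two Schemes for $D=N-1$}

\begin{proposition}\label{prop:dense}
Let $N\ge2$ and $D=N-1$. For every evolution of the topology and every pair $i$, we have $\overline R_i^{\textsf{GF}}\le R_i^{\textsf{TDMA}}$.
\end{proposition}
\begin{IEEEproof}
If $r=0$, the second inequality in \eqref{eq:q} gives $q\ge N$. If $r\ge1$, the first gives $q\ge D+1=N$. Hence $g_i(T/q)\le g_i(T/N)$, and we apply \eqref{eq:tdma} and \eqref{eq:gf-upper}.
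\end{IEEEproof}

This removes the prime-power hypothesis from \cite[Proposition 3]{deng}. The repeated sorting and rebalancing in \cite[Appendix E]{deng} is replaced by the single use of Jensen's inequality behind \eqref{eq:gf-upper}.

\subsection{Comparison between the Two Schemes for $D=1$}

\begin{theorem}\label{thm:sparse}
The GF period $q^2(1,N)$ exceeds $N$ for $N\in\{1,2,3,5,6,7,8\}$, equals $N$ for $N\in\{4,9\}$, and is less than $N$ for $N\ge10$. If $D=1$, $N\ge10$, and the topology is constant in each super period of the GF sequence scheme, then $\underline R_i^{\textsf{GF}}\ge R_i^{\textsf{TDMA}}$ for every pair $i$.
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:sparse}.
\end{IEEEproof}

This is \cite[Theorem 3]{deng} with two adjustments. The strict inequality stated there for all $N\le8$ is an equality at $N=4$, since $q(1,4)=2$. We have also made explicit the assumption on the topology, which enters the proof in \cite{deng} through the GF lower bound.

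\section{Conclusion}\label{sec:conclusion}
Under the location-fixed condition, the timely throughput depends only on how many frames receive an extra collision-free slot. That number is the remainder of $T$ on division by $L$, and it can be found without identifying the frames. This proves the main theorem of \cite{deng} with no frame offsets, greatest common divisors or coprimality argument. Writing the result as $g_i(T/L)$ then reduces monotonicity in the period, and the two comparisons of Sec.~\ref{sec:comparison}, to elementary properties of one function.

\begin{thebibliography}{9}
\bibitem{chlamtac}
I.~Chlamtac and A.~Farag\'o, ``Making transmission schedules immune to topology changes in multi-hop packet radio networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~2, no.~1, pp.~23--29, 1994.

\bibitem{hou}
I.-H. Hou, V.~Borkar, and P.~R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.

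\bibitem{deng}
L.~Deng, F.~Liu, Y.~Zhang, and W.~S. Wong, ``Delay-constrained topology-transparent distributed scheduling for MANETs,'' technical report, arXiv:2006.07668, 2020.

\bibitem{sidorov}
N.~Sidorov, ``Optimizing properties of balanced words,'' in \emph{Proc. WORDS 2011}, EPTCS, vol.~63, 2011, pp.~240--246.

\bibitem{gkp}
R.~L. Graham, D.~E. Knuth, and O.~Patashnik, \emph{Concrete Mathematics}, 2nd~ed. Addison-Wesley, 1994.

\bibitem{hajek}
B.~Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, no.~4, pp.~543--556, 1985.

\bibitem{etcibasi}
A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``When mean age is not enough: Distribution-aware scheduling for networked LQR control,'' arXiv:2606.04361, 2026.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a super period. Its collision-free slots are its slots in one residue class modulo $L$. A frame consists of $u$ blocks of $L$ consecutive slots, each meeting this class once, followed by $\alpha<L$ slots, which meet it at most once. So each frame has $u$ or $u+1$ collision-free slots. The $L$ frames together have $T=uL+\alpha$ of them. Therefore exactly $\alpha$ frames have $u+1$, and the other $\beta$ have $u$.

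Every super period thus contributes $\alpha g_i(u+1)+\beta g_i(u)$ to the sum in \eqref{eq:R}, whatever $t_k$ is. The first $K$ frames form $\lfloor K/L\rfloor$ super periods and fewer than $L$ further frames, each contributing between $0$ and $1$. Dividing by $K$ and letting $K\to\infty$ gives \eqref{eq:main}.

The two cases follow by substitution. If $L\ge T$, then $(u,\alpha)$ is $(0,T)$ for $L>T$ and $(1,0)$ for $L=T$, and both give $Tp_i/L$. If $L<T$, then $u=\lfloor T/L\rfloor$, and $u+1=\lceil T/L\rceil$ whenever the coefficient $\alpha$ is nonzero. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:bounds}}\label{app:bounds}
(a) The first $K$ frames lie within $\lceil KT/L\rceil$ periods, so $\sum_{j=1}^K n_j\le w(KT/L+1)$. By Lemma~\ref{lem:mono} and Jensen's inequality,
\[
\frac1K\sum_{j=1}^K g_i(n_j)\le g_i\Big(\frac1K\sum_{j=1}^K n_j\Big)\le g_i\Big(\frac{wT}{L}+\frac wK\Big).
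\]
The right side tends to $g_i(wT/L)$ as $K\to\infty$.

(b) Let $n_j'$ count only those slots of frame $j$ that belong to the given sets of the form \eqref{eq:fixed}. Then $n_j\ge n_j'$, so $g_i(n_j)\ge g_i(n_j')$. By Appendix~\ref{app:main}, the average of the $g_i(n_j')$ tends to $g_i(T/L)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}
For $D=1$, the largest degree allowed by \eqref{eq:q} is $r=q-1$. Hence $q(1,N)$ is the least prime power $q$ with $q^q\ge N$. It equals $2$ for $N\le4$ and $3$ for $5\le N\le27$, which settles the period comparison for $N\le27$.

For $N>27$, let $s$ be the largest power of two with $s^2<N$. Then $s\ge4$, and maximality gives $N\le4s^2\le s^3\le s^s$. Therefore $q^2(1,N)\le s^2<N$.

Finally, let $N\ge10$ and let the topology be constant in each super period. By \eqref{eq:gf-lower}, Lemma~\ref{lem:mono} and \eqref{eq:tdma},
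\[
\underline R_i^{\textsf{GF}}\ge g_i\big(T/q^2(1,N)\big)\ge g_i(T/N)=R_i^{\textsf{TDMA}},
\]
as claimed. \hfill$\blacksquare$

\end{document}
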